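\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Sharp stability of three independence characterizations]{Sharp stability of the independence characterizations of the generalized inverse Gaussian, asymmetric Laplace, and shifted (truncated) exponential laws}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Bao and Noack characterized the generalized inverse Gaussian (GIG), asymmetric Laplace (AL) and shifted (truncated) exponential laws by the independence of the two outputs $U,V$ of three involutions. Suppose instead that $U$ and $V$ are independent only up to an error $\Delta$ on rectangles. We construct inputs, as smooth as the characterized laws, whose Kolmogorov distance from the characterized family has order $\Delta^{1/2}$ in the GIG and exponential cases, and order $\Delta^{(q+r)/(q+2r)}$ near the pair $\mathrm{AL}(p,q)$, $\mathrm{AL}(p+q,r)$.

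We also prove matching upper bounds. In the GIG case they hold on weakly compact sets of non-degenerate laws. In the other two cases they hold for all atomless laws for which certain sign probabilities stay away from $0$ and $1$. In particular, the optimal stability exponent of the AL characterization takes every value in $(1/2,1)$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
A law can often be recognized from a change of variables that keeps two independent random variables independent. The standard examples are the normal law (Kac \cite{K}, Bernstein \cite{B}), the gamma law (Lukacs \cite{L}), and the exponential and geometric laws (Ferguson \cite{F}, Crawford \cite{C}).

Croydon and Sasada \cite{CS1,CS2} showed that this property governs the stationary product measures of discrete integrable systems and polymer models. Three characterizations conjectured in \cite{CS1} were proved by Bao and Noack \cite{BN} for positive, twice-differentiable densities. Letac and Weso\l owski \cite{LW2} then removed the density assumptions from the GIG theorem. Later work extended the property to quadrirational Yang--Baxter maps \cite{SU,KLPW} and their piecewise linear limits \cite{KNS}, and related it to web geometry \cite{Gy}. All of these results concern exact independence.

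The stability problem asks what survives when independence is only approximate. It has a long history for the normal law; see Gabovich \cite{Ga} and the account in Mahvari and Kramer \cite{MK}. For the exponential law, Hoang Huu Nhu \cite{HHN} and Azlarov \cite{A} studied approximate lack of memory, and Gu and Lau \cite{GL} added an exponentially decaying relative error to the integrated Cauchy equation of Lau and Rao \cite{LR}.

In this paper we find the exact order of stability, in Kolmogorov distance, of each of the three theorems of \cite{BN}. We know of no earlier estimate in this distance for any of them. None of the three is linearly stable, and for the AL laws the best exponent changes continuously with the parameters.

\subsection{Main Results}
Throughout, $X$ and $Y$ are independent and $(U,V)=F_i(X,Y)$, where $F_i$ is one of the three involutions below. We measure the dependence of the outputs by
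\[
 \Delta=\sup_{I,J}\big|\PP(U\in I,V\in J)-\PP(U\in I)\PP(V\in J)\big|,
\]
where $I,J$ are intervals. Up to a factor of $4$, this is the uniform distance between the joint distribution function and the product of its marginals, as in \cite{BKR}.

Each $F_i$ comes with a family $\mathcal F_i$ of independent pairs $(X^\circ,Y^\circ)$ for which $\Delta=0$. With $d(A,B)=\sup_t|\PP(A\le t)-\PP(B\le t)|$, the distance from the inputs to this family is
\[
 D=\inf_{(X^\circ,Y^\circ)\in\mathcal F_i}\max\{d(X,X^\circ),d(Y,Y^\circ)\}.
\]
A \emph{smooth perturbation} of $X^\circ$ is a family $X_h$, defined for small $h>0$, such that $d(X_h,X^\circ)\le h$ and the density of $X_h$ is that of $X^\circ$ times a $C^\infty$ function with values in $[1/2,3/2]$. Such a perturbation preserves the regularity and support assumptions of \cite{BN}.

\medskip
{\bf Generalized inverse Gaussian distribution:} The law $\mathrm{GIG}(\lambda,a,b)$ has density proportional to $x^{\lambda-1}e^{-ax-b/x}$ on $(0,\infty)$. We allow $a=0$ when $\lambda<0$. Given distinct $\alpha,\beta\ge0$, the family $\mathcal F_1$ consists of the pairs
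\[
 X^\circ\sim \mathrm{GIG}(\lambda,c_1\alpha,c_2),\qquad Y^\circ\sim\mathrm{GIG}(\lambda,c_2\beta,c_1),
\]
where $c_1,c_2>0$ and $\lambda\in\R$, with $\lambda<0$ if $\alpha\beta=0$.

\begin{theorem}\label{thm:gig}
Let $\alpha,\beta\geq0$ be distinct, and let
\[
 F_1(x,y)=\left(\frac{y(1+\beta xy)}{1+\alpha xy},\frac{x(1+\alpha xy)}{1+\beta xy}\right).
\]
\begin{enumerate}
\item[(a)] Let $\mathcal K$ be a weakly compact set of pairs of non-Dirac probability measures on $(0,\infty)$. There is $C=C(\alpha,\beta,\mathcal K)$ such that $D\le C\Delta^{1/2}$ whenever the laws of $X$ and $Y$ form a pair in $\mathcal K$.
\item[(b)] For every $(X^\circ,Y^\circ)\in\mathcal F_1$ there are $c,C>0$ and a smooth perturbation $X_h$ of $X^\circ$ such that $(X_h,Y^\circ)$ satisfies $D\ge ch$ and $\Delta\le Ch^2$.
\end{enumerate}
\end{theorem}

{\bf Asymmetric Laplace distribution:} The law $\mathrm{AL}(p,q)$ has density proportional to the function equal to $e^{-px}$ for $x\ge0$ and to $e^{qx}$ for $x<0$. The family $\mathcal F_2$ consists of the pairs
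\[
 X^\circ\sim\mathrm{AL}(p,q),\qquad Y^\circ\sim\mathrm{AL}(p+q,r),\qquad p,q,r>0.
\]
For such a pair $U\sim\mathrm{AL}(r,q)$, so that $\PP(U<0)=r/(q+r)$.

\begin{theorem}\label{thm:al}
Let $F_2(x,y)=(\min\{x,0\}-y,\ \min\{x,y,0\}-x-y)$, and put $\sigma=\PP(U<0)$.
\begin{enumerate}
\item[(a)] For every $\kappa>0$ there is $C=C(\kappa)$ such that, if $X$ and $Y$ are atomless and $\PP(X<0)$ and $\PP(Y<0)$ lie in $[\kappa,1-\kappa]$, then
\[
 D\le C\Delta^{1/(1+\sigma)}.
\]
\item[(b)] For every $(X^\circ,Y^\circ)\in\mathcal F_2$, with parameters $p,q,r$, there are $c,C>0$ and a smooth perturbation $X_h$ of $X^\circ$ such that $(X_h,Y^\circ)$ satisfies
\[
 D\ge ch,\qquad \Delta\le Ch^{1+r/(q+r)},\qquad \sigma=\frac r{q+r}+O(h).
\]
\end{enumerate}
Hence the optimal exponent at this pair is $(q+r)/(q+2r)$.
\end{theorem}

\textbf{Remark:} The exponent is decided in the left tail of $X$. A displacement of mass $h$ near $-t$ needs an interval of length about $he^{qt}$. It shows up in $V$ only when $Y<X$, which has probability about $e^{-rt}$; otherwise it is smoothed by $Y$. The resulting dependence is $he^{-rt}+h^2e^{qt}$, and the example in (b) balances these two terms.

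\medskip
{\bf Shifted (truncated) exponential distributions:} For $\lambda>0$, the laws $\mathrm{sExp}(\lambda,a)$ and $\mathrm{stExp}(\lambda,a,b)$ have densities proportional to $e^{-\lambda x}$ on $[a,\infty)$ and $[a,b]$ respectively. The family $\mathcal F_3$ consists of the pairs
\[
 X^\circ\sim\mathrm{stExp}(\lambda,-c_1,c_2),\qquad Y^\circ\sim\mathrm{sExp}(\lambda,-c_2),\qquad \lambda>0,\quad c_1+c_2>0.
\]
The normalization $c_1,c_2>0$ of \cite{BN} is reached by a translation $(x,y)\mapsto(x+t,y-t)$.

\begin{theorem}\label{thm:se}
Let $F_3(x,y)=(\min\{-x,y\},\ x+y-\min\{-x,y\})$.
\begin{enumerate}
\item[(a)] For every $\kappa>0$ there is $C=C(\kappa)$ such that, if $X$ and $Y$ are atomless and $\PP(X+Y>0)\in[\kappa,1-\kappa]$, then $D\le C\Delta^{1/2}$.
\item[(b)] For every $(X^\circ,Y^\circ)\in\mathcal F_3$ there are $c,C>0$ and a smooth perturbation $X_h$ of $X^\circ$ such that $(X_h,Y^\circ)$ satisfies $D\ge ch$ and $\Delta\le Ch^2$. In fact, the law of $(U,V)$ is within $Ch^2$ of the product of its marginals in total variation.
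\end{enumerate}
\end{theorem}

\textbf{Remark:} Theorems \ref{thm:al}(a) and \ref{thm:se}(a) fail if atoms are allowed. Restricting the densities of $X^\circ,Y^\circ$ to $\mathbb Z$ and renormalizing (with $c_1,c_2$ integers) gives the lattice solutions of \cite{CS1,CS2}, for which $\Delta=0<D$. Some condition on signs is also needed, since $F_2(x,y)=(-y,-x)$ when $x>0>y$, and $F_3(x,y)=(y,x)$ when $x+y<0$.

\subsection{Structure of the paper}
Sections 2, 3 and 4 prove Theorems \ref{thm:al}, \ref{thm:se} and \ref{thm:gig}, in that order. The first two proofs are self-contained. The last uses the exact characterizations of Letac and Weso\l owski \cite{LW1,LW2}.

We write $P_A$, $G_A$, $S_A=1-G_A$ and $f_A$ for the law, distribution function, survival function and density of $A$. For a finite signed measure $\zeta$ on an interval $T$, let $\|\zeta\|_T$ be the supremum of $|\zeta(I)|$ over intervals $I\subset T$. If $g$ has total variation $\mathrm{var}(g)$ on $T$, then writing $g$ as a difference of monotone functions and integrating over their level sets gives
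\begin{equation}\label{eq:bv}
 \Big|\int_T g\,d\zeta\Big|\le|\zeta(T)|\sup|g|+\|\zeta\|_T\,\mathrm{var}(g).
\end{equation}
Thus we may insert a weight of bounded variation into any estimate that holds on all subintervals.

For the three examples, fix a smooth $\chi$ supported in $(-1,1)$, with $|\chi|\le1$ and $\chi(0)<0$, and set
\begin{equation}\label{eq:pert}
 G_{X_h}(x)=G_{X^\circ}(x)+h\chi\Big(\frac{x-x_0}{\ell}\Big).
\end{equation}
Only $x_0$ and $\ell$ change from one example to the next. In each case $f_{X^\circ}\ge ch/\ell$ on $[x_0-\ell,x_0+\ell]$. So \eqref{eq:pert} defines a smooth perturbation once $\chi$ is multiplied by a small constant independent of $h$.

\section{Proof of Theorem \ref{thm:al}}
We need two facts about approximate lack of memory. Both use the following observation, which is proved by induction. If $0\le\theta<1$, $|g|\le\eps$ on $[0,L]$, and $|g(y+L)-\theta g(y)|\le\eps$ for all $y\ge0$, then
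\begin{equation}\label{eq:tail}
 |g(y)|\le\eps/(1-\theta)\qquad\text{for all }y\ge0.
\end{equation}
The first fact is a standard use of Hyers' doubling argument \cite{H}.

\begin{lemma}\label{lem:hyers}
Let $S:[0,\infty)\to[0,1]$ be non-increasing, with $S(L)=e^{-\lambda L}\in[c,1-c]$ for some $c,L>0$. If $|S(y+s)-S(y)S(s)|\le\eps$ for $y\ge0$ and $0\le s\le L$, then $|S(y)-e^{-\lambda y}|\le C(c)\eps$ for all $y\ge0$.
\end{lemma}

\begin{proof}
We may assume $\eps\le c^2/2$, so that $S\ge c^2/2$ on $[0,2L]$. Put $g(y)=\log S(y)+\lambda y$ and $M=\sup_{[0,L]}|g|$. For $y,s\in[0,L]$ we have $|g(y+s)-g(y)-g(s)|\le C\eps$. Since $g(L)=0$, this gives $|g|\le M+C\eps$ on $[0,2L]$. Taking $y=s$ then gives $2M\le M+2C\eps$. This proves the claim on $[0,L]$, and \eqref{eq:tail} extends it to $[0,\infty)$.
\end{proof}

In the second fact, lack of memory is known only after integration against the unknown law itself. The lemma then gives an error $\sqrt\delta$, which is too weak for our purpose. We use the absence of atoms to improve it to $\delta$.

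\begin{proposition}\label{prop:key}
Let $B>0$ be atomless, write $S=S_B$, and choose $r$ with $S(1/r)=e^{-1}$. Suppose that
\begin{equation}\label{eq:hyp}
 \Big|\int_I\big(S(s+u)-S(s)S(u)\big)P_B(ds)\Big|\le\delta
\end{equation}
for all $u\ge0$ and all intervals $I\subset\{s\geq 0:S(s)\ge1/4\}$. Then $|S(s)-e^{-rs}|\le C\delta$ for all $s\geq0$, where $C$ is absolute.
\end{proposition}

\begin{proof}
We may assume $r=1$ and $0<\delta\le1/100$. Put $h=\sup_{s\ge0}|S(s)-e^{-s}|$.

\emph{Step 1: a first estimate.} Let $\eps=\sqrt\delta$ and $s\in[0,1]$. Apply \eqref{eq:hyp} to an interval of mass $\eps$ starting at $s$. By monotonicity, $S(s+u)\ge S(s)S(u)-2\eps$. An interval of mass $\eps$ ending at $s$ gives $S(s+u)\le S(s)S(u)+2\eps$. If there is no such interval, then $S(s)>1-\eps$ and this bound is immediate. Lemma \ref{lem:hyers} now yields $h\le C\sqrt\delta$.

Suppose the proposition is false. Then there is a sequence of laws along which $\delta=o(h)$, and hence $h\to0$. We omit the index. Below, $C$ is absolute, and inequalities are asserted for all sufficiently late terms of the sequence. On $[0,2]$ put
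\[
 \psi(s)=e^sS(s)-1,\qquad m(ds)=e^sP_B(ds).
\]
The function $\psi$ is continuous, $|\psi|\le Ch$, $\psi(0)=\psi(1)=0$, and
\begin{equation}\label{eq:dpsi}
 d\psi=(1+\psi)\,ds-m(ds).
\end{equation}
In particular $m(I)=|I|+O(h)$ for intervals $I$. Inserting the weight $e^{2s+u}$ into \eqref{eq:hyp} gives
\begin{equation}\label{eq:harm}
 \int_I\big(\psi(s+u)-\psi(s)-\psi(u)\big)m(ds)=O(\delta+h^2)=o(h),
\end{equation}
uniformly for $I\subset[0,1]$ and $u\in[0,1]$.

\emph{Step 2: $\psi$ is small on average near $0$.} We adapt the random walk approach to the Choquet--Deny theorem. Fix an integer $k\geq 2$ and put $\rho=1/k$. Let $\xi,\xi_1,\dots,\xi_k$ be independent, with law proportional to the restriction of $m$ to $[0,\rho]$. With $\mu=\EE\psi(\xi)$, equation \eqref{eq:harm} says that
\begin{equation}\label{eq:walk}
 \EE\psi(u+\xi)=\psi(u)+\mu+o(h)\qquad\text{uniformly for }u\in[0,1].
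\end{equation}
Let $Z=\psi(\xi_1+\dots+\xi_k)$, so that $|Z|\le Ch$. Iterating \eqref{eq:walk} gives
\[
 \EE Z=k\mu+o(h),\qquad \EE[Z\mid\xi_i]=\psi(\xi_i)+(k-1)\mu+o(h).
\]
The first identity shows that $|\mu|\le C\rho h$. By Bessel's inequality, $\sum_i\Var\EE[Z\mid\xi_i]\le\Var Z$, so the second shows that $\Var\psi(\xi)\le C\rho h^2$. Therefore $\int_0^\rho\psi^2\,dm\le C\rho^2h^2$.

Since $\psi$ is continuous, $\int_0^\rho\psi^2\,d\psi=\psi(\rho)^3/3=O(h^3)$. By \eqref{eq:dpsi} we may thus replace $m$ by Lebesgue measure in the last bound. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:L1}
 \int_0^\rho|\psi(s)|\,ds\le C\rho^{3/2}h.
\end{equation}

\emph{Step 3: equicontinuity.} Fix $u\in[0,1]$. By \eqref{eq:dpsi}, the variation measure of $s\mapsto\psi(u+s)$ is at most $\tau(ds)=2\,ds+m(u+ds)$, and $\tau(I)\le3|I|+Ch$. Using \eqref{eq:dpsi} again and integrating by parts,
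\begin{equation}\label{eq:parts}
 \Big|\int_0^\rho\psi(u+s)\big(m(ds)-ds\big)\Big|\le\int_0^\rho|\psi|\,d\tau+Ch^2.
\end{equation}
Put $w=\rho^{1/4}h$. Since $\psi(s)-2s$ is non-increasing,
\[
 |\psi(s)|\le2w+\frac1w\int_{s-w}^{s+w}|\psi(t)|\,dt\qquad\text{for }w\le s\le\rho-w.
\]
Every interval of length $2w$ has $\tau$-mass at most $Ch$. So Fubini's theorem and \eqref{eq:L1} give
\[
 \int_0^\rho|\psi|\,d\tau\le Ch^2+C\rho w+\frac{Ch}{w}\,\rho^{3/2}h\le C\rho^{5/4}h.
\]
Divide \eqref{eq:parts} by $m([0,\rho])=\rho+O(h)$ and use \eqref{eq:walk}. We obtain
\[
 \Big|\psi(u)-\frac1\rho\int_0^\rho\psi(u+s)\,ds\Big|\le C\rho^{1/4}h\qquad\text{for all }u\in[0,1].
\]
Thus, for each $k$, the function $\psi/h$ is eventually within $Ck^{-1/4}$ of a $Ck$-Lipschitz function. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on $[0,1]$ to a continuous function $\phi$.

Since $m$ converges weakly to Lebesgue measure, \eqref{eq:harm} gives $\phi(s+u)=\phi(s)+\phi(u)$ for $s,u\geq0$ with $s+u\le1$. Hence $\phi$ is linear. As $\phi(1)=0$, we conclude that $\psi=o(h)$ on $[0,1]$.

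\emph{Step 4: the tail.} Now $m(I)=|I|+o(h)$ for intervals $I\subset[0,1]$. Insert the weight $e^s$ into \eqref{eq:hyp}, and use \eqref{eq:bv} to replace $m$ by Lebesgue measure. Uniformly in $u\ge0$ and $I\subset[0,1]$,
\[
 \int_IS(s+u)\,ds=S(u)\int_Ie^{-s}\,ds+o(h).
\]
The left side is the same for $(u,[\frac12,1])$ as for $(u+\frac12,[0,\frac12])$. Hence $S(u+\frac12)=e^{-1/2}S(u)+o(h)$. Applying \eqref{eq:tail} to $S(u)-e^{-u}$ gives $h=o(h)$, a contradiction.
\end{proof}

As in \cite{BN}, we divide the plane into five regions on which $F_2$ is linear:
\[
\begin{array}{c|c|c|c}
 &\text{region}&(u,v)&\text{signs of }u,v\\ \hline
 R_1&x>0,\ y>0&(-y,\,-x-y)&-,-\\
 R_2&x<0<y&(x-y,\,-y)&-,-\\
 R_3&x<y<0&(x-y,\,-y)&-,+\\
 R_4&y<x<0&(x-y,\,-x)&+,+\\
 R_5&y<0<x&(-y,\,-x)&+,-
\end{array}
\]
For atomless $X$ and $Y$, their boundaries have probability zero.

\begin{proof}[Proof of Theorem \ref{thm:al}(a)]
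Constants depend only on $\kappa$. We use $\Delta$ only as an upper bound, so we may assume that it is positive and small. Put $a=\PP(X<0)$ and $b=\PP(Y<0)$. Let $A,B,X_+,Y_+$ be independent, with the laws of $-X,-Y,X,Y$ conditioned to be positive. Then $\PP(V>0)=ab$, and given $V>0$ the law of $V$ is that of $M=\min\{A,B\}$.

\emph{Step 1: the basic equations.} Region $R_5$ gives $\PP(U>u,V<0)=(1-a)bS_B(u)$ for $u\ge0$. Hence
\begin{equation}\label{eq:sigma}
 \sigma(1-ab)=1-b+O(\Delta),\qquad \PP(U>u)=(1-\sigma)S_B(u)+O(\Delta).
\end{equation}
In particular $\sigma$ is bounded away from $0$ and $1$. Put $g(u)=\PP(U<-u)/\sigma$. For $u\ge0$ and intervals $I\subset[0,\infty)$, regions $R_4$ and $R_3$ give
\begin{align}
 \int_IS_B(s+u)\,P_A(ds)&=(1-\sigma)S_B(u)P_M(I)+O(\Delta),\label{eq:E1}\\
 \int_IS_A(s+u)\,P_B(ds)&=\sigma g(u)P_M(I)+O(\Delta).\label{eq:E2}
\end{align}

\emph{Step 2: the law of $B$.} Choose $t$ with $S_M(t)=5^{-1/\sigma}$. Since $S_M=S_AS_B$, the functions $S_A,S_B,S_M$ are bounded below on $[0,t]$. Insert the weight $1/S_M$ into \eqref{eq:E2} with $u=0$. This gives $-\log S_B(t)=\log5+O(\Delta)$, so $[0,t]$ contains $\{s\ge0:S_B(s)\ge1/4\}$.

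Comparing \eqref{eq:E1} with its case $u=0$, we get
\[
 \int_I\big(S_B(s+u)-S_B(s)S_B(u)\big)P_A(ds)=O(\Delta).
\]
Eliminating $P_M$ between \eqref{eq:E1} and \eqref{eq:E2} at $u=0$, and inserting the weight $1/S_A$, we also get
\[
 \Big\|P_B-\frac{\sigma}{1-\sigma}\frac{S_B}{S_A}P_A\Big\|_{[0,t]}=O(\Delta).
\]
By \eqref{eq:bv}, these two estimates imply \eqref{eq:hyp} with $\delta=O(\Delta)$. Proposition \ref{prop:key} gives $S_B(s)=e^{-rs}+O(\Delta)$.

Multiplying $X$ and $Y$ by the same positive constant, we may assume $r=1$. Define $p$ and $q$ by
\[
 \sigma=\frac1{q+1},\qquad a=\frac p{p+q}.
\]
Both are bounded away from $0$ and $\infty$, and \eqref{eq:sigma} gives $b=(p+q)/(p+q+1)+O(\Delta)$. It remains to show that $A,Y_+,X_+$ are exponential with rates $q,p+q,p$, up to Kolmogorov errors of order
\[
 H=\Delta^{1/(1+\sigma)}=\Delta^{(q+1)/(q+2)}.
\]

\emph{Step 3: the law of $A$.} By \eqref{eq:bv} we may replace $P_B(ds)$ by $e^{-s}ds$ in \eqref{eq:E2}. Take $u=0$ and $I=(t,\infty)$, now with $t\geq0$ arbitrary. The function $N(t)=\int_t^\infty S_A(s)e^{-s}ds$ then satisfies
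\[
 N=-\sigma N'+O(\Delta),\qquad N(0)=\sigma+O(\Delta).
\]
Solving this equation gives $N(t)=\sigma e^{-t/\sigma}+O(\Delta)$. Substituting back, $S_A(t)e^{-t}=e^{-(q+1)t}+O(\Delta)$. We obtain the pointwise estimate
\begin{equation}\label{eq:point}
 |S_A(t)-e^{-qt}|\le C\Delta e^{t},
\end{equation}
as well as $S_M(t)=e^{-(q+1)t}+O(\Delta)$. Using the latter in \eqref{eq:E2} and inserting the weight $e^s$,
\[
 \int_IS_A(s+u)\,ds=g(u)\int_Ie^{-qs}\,ds+O(\Delta)\qquad\text{for }I\subset[0,2],\ u\ge0.
\]
For $0\le t\le1$, compare $(u,[t,t+1])$ with $(u+t,[0,1])$. This gives $g(u+t)=e^{-qt}g(u)+O(\Delta)$. Since $g(0)=1$, \eqref{eq:tail} yields $g(u)=e^{-qu}+O(\Delta)$. We obtain the averaged estimate
\begin{equation}\label{eq:avg}
 \int_I\big(S_A(s)-e^{-qs}\big)ds=O(\Delta)\qquad\text{for all intervals }I\subset[0,\infty)\text{ with }|I|\le1.
\end{equation}

Define $t_0\geq1$ by $e^{-(q+2)t_0}=\Delta$, and put $\ell=e^{-t_0}$. For $t\le t_0$, the bound in \eqref{eq:point} is at most $CH$. For $t\ge t_0$, apply \eqref{eq:avg} to $[t-\ell,t]$ and $[t,t+\ell]$. Since $S_A$ is monotone,
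\[
 |S_A(t)-e^{-qt}|\le C\big(\Delta/\ell+\ell e^{-qt_0}\big)=2CH.
\]

\emph{Step 4: the laws of $Y_+$ and $X_+$.} Let $E_k$ be exponential with rate $k$ and independent of the other variables. Compute $\PP(U<-u,V<0)$ from $R_1$ and $R_2$. By \eqref{eq:sigma} and Step 3,
\begin{equation}\label{eq:Yplus}
 (1-a)S_{Y_+}(u)+a\,\PP(Y_++E_q>u)=e^{-qu}+O(H).
\end{equation}
This holds without error if $Y_+$ is replaced by $E_{p+q}$. Let
\[
 R(u)=S_{Y_+}(u)-e^{-(p+q)u},\qquad K(u)=\PP(Y_++E_q>u)-\PP(E_{p+q}+E_q>u).
\]
Then $K(0)=0$ and $K'=q(R-K)$, while \eqref{eq:Yplus} says that $(1-a)R+aK=O(H)$. So $K'=-(p+q)K+O(H)$. It follows that $K=O(H)$, and then that $R=O(H)$.

Finally, given $V<0$, the conditional laws of $V$ on $\{U>0\}$ and on $\{U<0\}$ are within $O(\Delta)$ of each other. Reading them from $R_5$ and from $R_1\cup R_2$ gives
\[
 S_{X_+}(v)=ae^{-(p+q)v}+(1-a)\PP(X_++E_{p+q}>v)+O(H).
\]
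This holds without error if $X_+$ is replaced by $E_p$. The corresponding differences satisfy $K(0)=0$, $K'=(p+q)(R-K)$ and $R=(1-a)K+O(H)$. So $K'=-pK+O(H)$, and again $R=O(H)$. We have shown that $D\le CH$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:al}(b)]
For large $t$, use \eqref{eq:pert} with
\[
 x_0=-t,\qquad \ell=e^{-rt},\qquad h=e^{-(q+r)t}.
\]
For intervals $I,J$ and $x<0$, the probability $k(x)=\PP(F_2(x,Y^\circ)\in I\times J)$ equals
\[
 \PP(Y^\circ>x,\ x-Y^\circ\in I,\ -Y^\circ\in J)+c_Ie^{rx}\mathbf 1_J(-x)
\]
for a constant $c_I\in[0,1]$. The first term is Lipschitz in $x$, uniformly in $I$ and $J$, because $Y^\circ$ has a bounded density. On $[x_0-\ell,x_0+\ell]$ the second term has variation $O(e^{-rt})$. So $k$ has variation $O(\ell)$ there.

The perturbation has total mass zero. By \eqref{eq:bv}, it changes every $\PP(U\in I,V\in J)$ by $O(h\ell)$. This gives $\Delta=O(h\ell)=O(h^{1+r/(q+r)})$, and also the claim about $\sigma$.

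Every AL distribution function $G$ satisfies $G(x_0-\ell)G(x_0+\ell)-G(x_0)^2=0$. For $G_{X_h}$ this expression is at least $che^{-qt}$. Changing the three values of $G_{X_h}$ by at most $\eps h$, with $\eps\le1$, changes it by at most $C\eps he^{-qt}$. Hence $D\ge c'h$ for some $c'>0$.
\end{proof}

\section{Proof of Theorem \ref{thm:se}}
Put $W=-X$. Then $U=\min\{W,Y\}$, so $S_U=S_WS_Y$. There are two regions:
\[
 (U,V)=(W,\,Y-2W)\ \text{ if }W<Y,\qquad (U,V)=(Y,\,-W)\ \text{ if }Y<W.
\]
The first is the event $\{V>-U\}$ and the second is $\{V<-U\}$. We use the second region to express all four distribution functions through $G_U$, and the first to obtain lack of memory.

\begin{proof}[Proof of Theorem \ref{thm:se}(a)]
Constants depend only on $\kappa$. It suffices to show that $D=O(\eps)$ whenever $\eps=1/N$ for a large even integer $N$ and $\Delta\le\eps^2$. Both $U$ and $V$ are atomless. Choose $u_1<\dots<u_{N-1}$ with $G_U(u_i)=i\eps$, and put $m=u_{N/2}$ and $\gamma=2G_Y(m)\in[0,1]$.

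\emph{Step 1: the region $Y<W$.} For $u\le w$, the events $\{U\le u,V<-w\}$ and $\{Y\le u,W>w\}$ coincide. Therefore
\begin{equation}\label{eq:swap}
 G_Y(u)S_W(w)=G_U(u)G_V(-w)+O(\eps^2)\qquad\text{for }u\le w.
\end{equation}
Taking $u=m$ gives $G_V(-w)=\gamma S_W(w)+O(\eps^2)$ for $w\ge m$. Substitute this into \eqref{eq:swap}. The choice $w=u_{N-1}$, for which $S_W(w)\ge\eps$, gives
\begin{equation}\label{eq:GY}
 G_Y(u)=\gamma G_U(u)+O(\eps)\qquad\text{for }u\le u_{N-1}.
\end{equation}
The choice $w=m$ gives the sharper estimate $G_Y(u_1)=\gamma\eps+O(\eps^2)$. Using it in \eqref{eq:swap} with $u=u_1$, we get
\begin{equation}\label{eq:GV}
 G_V(-w)=\gamma S_W(w)+O(\eps)\qquad\text{for }w\ge u_1.
\end{equation}
Since $S_U=S_WS_Y$, equations \eqref{eq:GY} and \eqref{eq:GV} imply
\begin{equation}\label{eq:prod}
 S_Y(u)S_V(-u)=1-\gamma+O(\eps)\qquad\text{for }u_1\le u\le u_{N-1}.
\end{equation}

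We check that $\gamma$ stays away from $0$ and $1$. First,
\[
 \kappa\le\PP(V<-U)\le\eps+G_V(-u_1)\le\gamma+O(\eps).
\]
Next choose $u$ with $S_U(u)=\kappa/2$. Then $S_Y(u)\ge\kappa/2$ and $\kappa\le\PP(V>-U)\le\kappa/2+S_V(-u)$. So \eqref{eq:prod} gives $1-\gamma\ge\kappa^2/4-O(\eps)$. In particular, $S_Y$ is bounded below on $(-\infty,u_{N-1}]$.

\emph{Step 2: the region $W<Y$.} For $1\le i\le N-2$ put
\[
 I_i=(u_i,u_{i+1}],\qquad p_i=\PP(W\in I_i)/\eps,\qquad s_i=1-\gamma i\eps.
\]
By \eqref{eq:GY},
\[
 \PP(U\in I_i,V>-U)=\int_{I_i}S_Y\,dP_W=\eps p_i\big(s_i+O(\eps)\big).
\]
This probability lies between $\PP(U\in I_i,V>-u_i)$ and $\PP(U\in I_i,V>-u_{i+1})$. By \eqref{eq:prod}, both equal $\eps(1-\gamma)/s_i+O(\eps^2)$. Hence
\begin{equation}\label{eq:pi}
 p_i=(1-\gamma)/s_i^2+O(\eps).
\end{equation}
For every $j$ and $v$ we have
\[
 \eps S_V(v)+O(\eps^2)=\PP(U\in I_j,V>v)\ge\int_{I_j}S_Y(\max\{w,v+2w\})\,P_W(dw),
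\]
with equality if $v\ge-u_j$. Let $u\in[u_i,u_{i+1}]$ with $2\le i\le N-3$, and let $v\ge-u$. Use the inequality with $j=i-1$ and the equality with $j=i+1$. By monotonicity,
\[
 p_{i-1}S_Y(v+2u)-O(\eps)\le S_V(v)\le p_{i+1}S_Y(v+2u)+O(\eps).
\]
Together with \eqref{eq:pi}, this gives
\begin{equation}\label{eq:pexider}
 S_V(v)=(1-\gamma)\frac{S_Y(v+2u)}{S_Y(u)^2}+O(\eps)\qquad\text{for }u_2\le u\le u_{N-2},\ v\ge-u.
\end{equation}

\emph{Step 3: lack of memory.} Put $c_1=u_{N-2}$, $c_2=-u_2$, $L=c_1+c_2$, and $S(y)=S_Y(y-c_2)/S_Y(-c_2)$. For $y\ge0$ and $0\le s\le L$, take $v=y+c_2$ in \eqref{eq:pexider}, and compare $u=-c_2$ with $u=-c_2+s/2$. We get
\[
 S(y+s)=S(y)S(s/2)^2+O(\eps).
\]
The case $y=0$ allows us to replace $S(s/2)^2$ by $S(s)$. By \eqref{eq:GY}, $S(L)=1-\gamma+O(\eps)$ and $G_Y(-c_2)=O(\eps)$. Lemma \ref{lem:hyers} now shows that $Y$ is within $O(\eps)$ of $\mathrm{sExp}(\lambda,-c_2)$, where $e^{-\lambda L}=S(L)$.

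For $x\in[-c_1,c_2]$, equation \eqref{eq:GY} then gives
\[
 G_X(x)=\frac{S_U(-x)}{S_Y(-x)}=\frac1\gamma\Big(1-\frac{1-\gamma}{S_Y(-x)}\Big)+O(\eps)
 =\frac{1-e^{-\lambda(x+c_1)}}{1-e^{-\lambda L}}+O(\eps).
\]
Since $G_X$ is monotone, $X$ is within $O(\eps)$ of $\mathrm{stExp}(\lambda,-c_1,c_2)$ on the whole line.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:se}(b)]
Use \eqref{eq:pert} with $x_0=-c_1+2h$ and $\ell=h$. The density of $X_h$ is $(1+g)f_{X^\circ}$, where $|g|\le1/2$ and $g$ vanishes outside $T=[-c_1,-c_1+3h]$. Let $(U^\circ,V^\circ)=F_3(X^\circ,Y^\circ)$. Since $F_3$ is an area-preserving involution, the perturbed outputs have density
\[
 f_{U^\circ}(u)f_{V^\circ}(v)\big(1+g(\min\{-u,v\})\big).
\]
On its support, $-u\ge-c_1$ and $v\ge-c_1$. So it agrees with the product
\[
 f_{U^\circ}(u)\big(1+g(-u)\big)\cdot f_{V^\circ}(v)\big(1+g(v)\big)
\]
unless $(-u,v)\in T^2$, a set of area $9h^2$. After normalizing this product, we see that the law of $(U,V)$ is within $O(h^2)$ of a product law in total variation. It is therefore within $O(h^2)$ of the product of its own marginals.

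Let $G$ be an stExp distribution function within $\eps h$ of $G_{X_h}$. If $\eps$ is small, then $G(x_0-h)>0$, so $G$ is concave on $[x_0-h,\infty)$. But
\begin{equation}\label{eq:second}
 G_{X_h}(x_0+h)-2G_{X_h}(x_0)+G_{X_h}(x_0-h)=2|\chi(0)|h+O(h^2).
\end{equation}
Hence $\eps$ is bounded below, and $D\ge ch$.
\end{proof}

\section{Proof of Theorem \ref{thm:gig}}
Exchanging the two coordinates exchanges $\alpha$ and $\beta$, so we assume $0\le\alpha<\beta$. Write $(u,v)=F_1(x,y)$ and $z=xy=uv$. Then
\begin{equation}\label{eq:partials}
\begin{aligned}
 u_x&=\frac{(\beta-\alpha)y^2}{(1+\alpha z)^2},&\qquad u_y&=\frac{1+2\beta z+\alpha\beta z^2}{(1+\alpha z)^2},\\
 v_x&=\frac{1+2\alpha z+\alpha\beta z^2}{(1+\beta z)^2},&v_y&=\frac{(\alpha-\beta)x^2}{(1+\beta z)^2}.
\end{aligned}
\end{equation}
None of these vanishes, and the Jacobian determinant is $-1$. The pair in $\mathcal F_1$ with parameter $\theta=(\lambda,c_1,c_2)$ has independent outputs with laws $\mathrm{GIG}(\lambda,c_2\alpha,c_1)$ and $\mathrm{GIG}(\lambda,c_1\beta,c_2)$.

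We use the following converse, which is \cite[Theorem 2.2]{LW2} for $\alpha>0$ and, after a change of variables, \cite[Theorem 4.1]{LW1} for $\alpha=0$: \emph{if $X,Y$ are positive, independent and non-Dirac, and $U,V$ are independent, then $(X,Y)\in\mathcal F_1$.}

We also use two standard properties of the minimal exponential family $\mathcal F_1$, whose parameter set is open. The distribution functions are $C^1$ in $\theta$ for the uniform norm, and convergence in law to a member of the family implies convergence of $\theta$.

The first step is to pass from rectangles to their curved images.

\begin{lemma}\label{lem:curve}
If $I,J\subset(0,\infty)$ are intervals and $E=F_1(I\times J)$, then
\[
 |P_X(I)P_Y(J)-(P_U\otimes P_V)(E)|\le C\Delta^{1/2},
\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
The set $E$ is the intersection of four sets $E_j$, each defined by one inequality on $x(u,v)$ or $y(u,v)$. By \eqref{eq:partials}, the sections $\{v:(u,v)\in E_j\}$ are intervals that vary monotonically with $u$.

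Cutting at quantiles, partition $(0,\infty)$ into at most $2N$ intervals $T_i$, each of which is a point or has $P_U(T_i)\le1/N$. Let $J_{ij}^-$ and $J_{ij}^+$ be the intersection and the union of the sections of $E_j$ over $u\in T_i$. For fixed $j$, the sets $J_{ij}^+\setminus J_{ij}^-$ are disjoint, and they are empty when $T_i$ is a point. Hence the sets
\[
 E^\pm=\bigcup_i\Big(T_i\times\bigcap_jJ_{ij}^\pm\Big)
\]
satisfy $E^-\subset E\subset E^+$ and $(P_U\otimes P_V)(E^+\setminus E^-)\le4/N$. Each is a disjoint union of at most $2N$ rectangles. Since $P_X(I)P_Y(J)=\PP((U,V)\in E)$, the difference in the lemma is at most $2N\Delta+4/N$. Now optimize over $N$.
\end{proof}

We prove the upper bound by compactness and linearization, a scheme familiar from stability problems in analysis such as \cite{BE}. The main work is to obtain compactness with no regularity assumption on the laws.

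\begin{proof}[Proof of Theorem \ref{thm:gig}(a)]
Suppose the claim fails. Then there is a weakly convergent sequence in $\mathcal K$ with $D_n>0$ and $\Delta_n=o(D_n^2)$. Its limit has independent outputs, so it is a member of $\mathcal F_1$, with parameter $\theta_*$ say. The limiting distribution functions are continuous, so the convergence is uniform and $D_n\to0$.

Choose a member of $\mathcal F_1$, with parameter $\theta_n$, at distance $h=h_n\le2D_n$ from the $n$th pair. Then $\theta_n\to\theta_*$. We omit the index $n$. For $A\in\{X,Y,U,V\}$, let $Q_A$ be the corresponding GIG law at $\theta_n$, and let $Q_A^*$ and $f_A^*$ be the law and density at $\theta_*$. Put
\[
 \zeta_A=(P_A-Q_A)/h.
\]
Since $u$ and $v$ are monotone in each variable, $\|\zeta_A\|_{(0,\infty)}\le4$ for all four variables. By Lemma \ref{lem:curve}, uniformly over intervals $I,J$,
\begin{equation}\label{eq:main}
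 \zeta_X(I)P_Y(J)+Q_X(I)\zeta_Y(J)=(\zeta_U\otimes P_V+Q_U\otimes\zeta_V)\big(F_1(I\times J)\big)+o(1).
\end{equation}
By the definition of $\Delta$, the same holds with $(X,Y)$ and $(U,V)$ exchanged. For $t\in[0,\infty]$ define
\[
 \omega_A(t)=\inf_T\ \limsup_{n\to\infty}\|\zeta_A\|_T,
\]
where $T$ ranges over intervals that are neighbourhoods of $t$ in $[0,\infty]$. We first show that every $\omega_A$ vanishes.

\emph{Step 1: interior points.} Fix $x_0,y_0>0$, put $(u_0,v_0)=F_1(x_0,y_0)$, and let $T$ be an open interval around $u_0$. Let $w\ge0$ be smooth, with integral one and with compact support so close to $y_0$ that $u(x_0,y)\in T$ on it. Since $v_y\ne0$, we may use $(x,v)$ as coordinates, and write $y=\hat y(x,v)$ and $u=\hat u(x,v)$.

Let $I\subset[x_0-\rho,x_0+\rho]$ with $\rho$ small. Inserting the weight $w(y)$ into \eqref{eq:main} gives
\[
 \zeta_X(I)\int w\,dP_Y=\iint\mathbf 1_I(x(u,v))\,w(y(u,v))\,d(\zeta_U\otimes P_V+Q_U\otimes\zeta_V)+O(\rho)+o(1),
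\]
where constants may depend on $w$ and $x_0$. In the term with $Q_U\otimes\zeta_V$, the integral over $u$ is
\[
 \int_Iw(\hat y(x,v))\,\frac{dQ_U}{du}(\hat u(x,v))\,|\hat u_x(x,v)|\,dx.
\]
As a function of $v$, this has supremum and variation $O(\rho)$. By \eqref{eq:bv}, that term is $O(\rho)$.

In the term with $\zeta_U\otimes P_V$, only $v$ in a fixed compact set contributes. For each such $v$, the variable $u$ ranges over an interval of length $O(\rho)$ in $T$. On that interval, $w(y(u,v))-w(\hat y(x_0,v))$ has supremum and variation $O(\rho)$. Consequently
\[
 |\zeta_X(I)|\int w\,dP_Y\le\|\zeta_U\|_T\int w(\hat y(x_0,v))\,P_V(dv)+O(\rho)+o(1).
\]
Take the supremum over $I$. Let $n\to\infty$, then $\rho\to0$, and then shrink the support of $w$ and the interval $T$. We obtain
\[
 \omega_X(x_0)f_Y^*(y_0)\le|v_y(x_0,y_0)|\,\omega_U(u_0)f_V^*(v_0).
\]
The exchanged form of \eqref{eq:main} gives in the same way
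\[
 \omega_U(u_0)f_V^*(v_0)\le|v_y(u_0,v_0)|\,\omega_X(x_0)f_Y^*(y_0).
\]
But by \eqref{eq:partials}, with $z=x_0y_0$,
\[
 |v_y(x_0,y_0)\,v_y(u_0,v_0)|=\Big(\frac{(\beta-\alpha)z}{(1+\alpha z)(1+\beta z)}\Big)^2<1.
\]
Hence $\omega_X=\omega_U=0$ on $(0,\infty)$. This argument did not use the ordering of $\alpha$ and $\beta$, so exchanging the coordinates gives $\omega_Y=\omega_V=0$ on $(0,\infty)$.

\emph{Step 2: the endpoints.} The sections of $F_1(I\times J)$ are intervals. So if $F_1(I\times J)\subset I'\times J'$, the right side of \eqref{eq:main} is bounded in absolute value by
\begin{equation}\label{eq:crude}
 \|\zeta_U\|_{I'}P_V(J')+Q_U(I')\|\zeta_V\|_{J'}+o(1).
\end{equation}
Fix a compact interval $J\subset(0,\infty)$. As $x\to0$ we have $(u,v)\to(y,0)$, uniformly for $y\in J$. Take $I\subset(0,\rho)$ in \eqref{eq:main} and \eqref{eq:crude}, and let $n\to\infty$ and then $\rho\to0$. This gives
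\[
 \omega_X(0)Q_Y^*(J)\le\omega_V(0)Q_U^*(J).
\]
As $v\to0$ we have $(x,y)\to(0,u)$, so the exchanged form of \eqref{eq:main} gives the opposite inequality. Thus $\omega_X(0)Q_Y^*=\omega_V(0)Q_U^*$. Since $Q_Y^*$ and $Q_U^*$ are different probability measures, $\omega_X(0)=\omega_V(0)=0$.

The same argument applies to each row of the following table. In the last column the laws are taken at $\theta_*$, and the two laws in each row are different.
\[
\begin{array}{l|l|l|l}
 \text{limit}&\text{limit of }(u,v)&\text{quantities compared}&\text{laws compared}\\ \hline
 y\to0&(0,\,x)&\omega_Y(0),\ \omega_U(0)&X,\ V\\
 x\to\infty,\ \alpha>0&(\beta y/\alpha,\,\infty)&\omega_X(\infty),\ \omega_V(\infty)&\beta Y/\alpha,\ U\\
 y\to\infty,\ \alpha>0&(\infty,\,\alpha x/\beta)&\omega_Y(\infty),\ \omega_U(\infty)&\alpha X/\beta,\ V\\
 x\to\infty,\ \alpha=0&(\infty,\,1/(\beta y))&\omega_X(\infty),\ \omega_U(\infty)&1/(\beta Y),\ V
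\end{array}
\]
Indeed, in the first three rows one GIG parameter differs because $\alpha\ne\beta$. In the last row the first parameters are $-\lambda$ and $\lambda\neq0$.

There remains the limit $y\to\infty$ when $\alpha=0$. Here $(u,v)\to(\infty,0)$, so both terms of \eqref{eq:crude} vanish in the limit, and $\omega_Y(\infty)=0$. The exchanged form gives $\omega_V(\infty)=0$.

\emph{Step 3: linearization.} By Steps 1 and 2, the functions $t\mapsto\zeta_A((0,t])$ are bounded and asymptotically equicontinuous on the compact space $[0,\infty]$. Along a subsequence they converge uniformly to continuous functions $\phi_A$ with $\phi_A(0)=\phi_A(\infty)=0$.

For $\Phi\in C_c^\infty((0,\infty)^2)$, integration by parts gives $\EE\Phi(U,V)=\int\Phi\,d(P_U\otimes P_V)+O(\Delta)$. Subtract the exact identity for the laws $Q_A$ and divide by $h$:
\[
 \int\Phi\circ F_1\,d(\zeta_X\otimes P_Y+Q_X\otimes\zeta_Y)=\int\Phi\,d(\zeta_U\otimes P_V+Q_U\otimes\zeta_V)+o(1).
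\]
We may pass to the limit, because all the distribution functions involved converge uniformly. Define the Schwartz distributions $r_A=\phi_A'/f_A^*$. Since $F_1$ preserves area and $f_X^*(x)f_Y^*(y)=f_U^*(u)f_V^*(v)$, the limit reads
\begin{equation}\label{eq:abel}
 r_X(x)+r_Y(y)=r_U(u)+r_V(v).
\end{equation}

This is the equation solved for twice-differentiable functions in \cite[Section 4]{BN}. We repeat that computation for distributions. Applying $\partial_x\partial_y$ and using \eqref{eq:partials} gives
\begin{equation}\label{eq:mixed}
\begin{aligned}
 &(1+2\beta uv+\alpha\beta u^2v^2)u^2r_U''(u)+2(1+\beta uv)u\,r_U'(u)\\
 &\qquad=(1+2\alpha uv+\alpha\beta u^2v^2)v^2r_V''(v)+2(1+\alpha uv)v\,r_V'(v).
\end{aligned}
\end{equation}
The right side is annihilated by $\partial_u^3$. The left side is a polynomial in $v$ with constant term $(u^2r_U')'$, so this term is a polynomial in $u$ of degree at most two. The same reasoning applies to $r_V$. Hence
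\[
 r_U=a_0\log u+a_1u+a_2u^2+\frac{a_3}u+a_4,\qquad r_V=b_0\log v+b_1v+b_2v^2+\frac{b_3}v+b_4.
\]
Comparing the coefficients of $1,u,v,u^2,v^2$ in \eqref{eq:mixed} gives
\[
 a_0=b_0,\qquad a_1=\alpha b_3,\qquad b_1=\beta a_3,\qquad a_2=b_2=0.
\]

Let $\eta=(a_0,-a_3,-b_3)$, and let $s_A$ be the derivative of the logarithm of the GIG density of $A$ at $\theta_*$ in the direction $\eta$. We have just shown that $r_U-s_U$ and $r_V-s_V$ are constant. The functions $s_A$ also satisfy \eqref{eq:abel}, so $r_X-s_X$ and $r_Y-s_Y$ are constant. These constants are zero, because $\int s_Af_A^*=0$ and $\phi_A(0)=\phi_A(\infty)$.

Thus $\phi_X$ and $\phi_Y$ are the derivatives of the GIG distribution functions in the direction $\eta$. The member of $\mathcal F_1$ with parameter $\theta_n+h\eta$ is therefore at distance $o(h)$ from the $n$th pair. This contradicts $h\le2D_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gig}(b)]
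Use \eqref{eq:pert} with $x_0=1$ and $\ell=h$. For $x\in[\frac12,2]$, equation \eqref{eq:partials} gives
\[
 |u_x/u_y|+|v_x/v_y|\le C(1+y^2),
\]
and $(1+y^2)f_{Y^\circ}(y)$ is bounded because $\beta>0$. For each $t$, the function $x\mapsto\PP(u(x,Y^\circ)\le t)$ is continuous. Where its value lies in $(0,1)$, its derivative is $-f_{Y^\circ}(y)u_x/u_y$, evaluated at the solution $y$ of $u(x,y)=t$. So it is Lipschitz on $[\frac12,2]$, uniformly in $t$. The same holds for $v$.

In terms of the uniform variable $G_{Y^\circ}(Y^\circ)$, the event $\{F_1(x,Y^\circ)\in I\times J\}$ is therefore the intersection of two intervals whose endpoints are Lipschitz in $x$. Its probability is Lipschitz in $x$, uniformly in $I$ and $J$. By \eqref{eq:bv}, the perturbation changes every $\PP(U\in I,V\in J)$ by $O(h^2)$. Hence $\Delta=O(h^2)$.

Finally, any member of $\mathcal F_1$ within $h$ of $(X_h,Y^\circ)$ is within $2h$ of $(X^\circ,Y^\circ)$. For small $h$, its parameter therefore lies in a fixed compact subset of the parameter set. The distribution function of its first component then has second difference $O(h^2)$ at $x_0$ with step $h$. On the other hand, $G_{X_h}$ satisfies \eqref{eq:second}. It follows that $D\ge ch$.
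\end{proof}

\end{document}
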